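# A Curvature Barrier for the Generalized Function Approach to Robust M–Estimation in Single–Index Cointegrating Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized function approach replaces a nonsmooth loss by a smooth regular sequence, expands, and then removes the smoothing. This paper determines how accurately the resulting series describes the distribution of a robust M–estimator in nonlinear regression. We assume i.i.d. errors that have a smooth positive density and are independent of the regressors. We also impose smoothness, identification and non-lattice conditions on the design, which exclude an intercept.

Every term of the series has a finite limit. For Huber's loss, the series gives expectations of smooth functions of the estimator to all orders. For least absolute deviation (LAD) and quantile losses it misses an explicit reduction in covariance, governed by the intrinsic curvature of the model.

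We find the exact order of the error in three single–index models with Gaussian regressors. It is $n^{-3/2}$ for i.i.d. regressors and the normal density link. For a random walk it is $n^{-(k+3)/2}$ with the link $u^k$, $k\ge2$, and $n^{-3/4}$ with the normal density link. No fixed number of further terms reduces it.

## 1 Introduction

Losses with corners protect a regression against outliers, but they remove the Taylor expansions on which refined distribution theory rests. Phillips (1991, 1995) proposed to restore these by treating the loss as a generalized function. Dong, Gao, Peng and Tu (2023a), henceforth DGPT, develop the proposal through regular sequences, that is, smooth losses $\rho_m$ converging to the given loss $\rho$. They apply it to

$$
y_t=\sum_{j=1}^{p_1}\gamma_{1j}\,g_{1j}(x_t^\top\theta_{1j})+\sum_{j=1}^{p_2}\gamma_{2j}\,g_{2j}(z_t^\top\theta_{2j})+e_t,\qquad 1\le t\le n, \tag{1.1}
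$$

where $x_t$ is integrated and $z_t$ is trending stationary. The known links $g_{1j}$ are power functions ($H$-regular) or integrable functions ($I$-regular). The leading losses are LAD, Huber's loss and the quantile loss $\rho(u)=u(\tau-I(u<0))$.

How far can the approach be taken? For linear approximation of the estimator itself, the limit is classical. The normalized sample median has a remainder of exact order $n^{-1/4}$ (Kiefer, 1967). The nearly $n^{-1/2}$ remainder stated in Theorem 2.2 of DGPT therefore cannot hold for LAD, and Dong et al. (2023b) state the rate $n^{-1/4}\log\log n$ instead.

Approximation in distribution can be much more accurate, and Phillips (1991) already used generalized functions to expand the law of the LAD estimator. We give that calculus a precise meaning: take the Edgeworth series of the estimator based on $\rho_m$, and let $m\to\infty$ in each term. Under the assumptions of Sections 2 and 3, we find the following.

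(i) The limit exists at every order, even when $\mathbb E[\rho_m''(e_t)^2]$ diverges.

(ii) For Huber's loss and smooth test functions, the limiting series is valid to all orders.

(iii) For LAD and quantile losses, its error on smooth test functions is at most $\kappa/N$ up to logarithms, once enough terms are taken. Here $\kappa$ bounds the curvature of the regression surface and $N$ is the effective sample size. We compute the missing term.

(iv) In the three single–index models of Section 4.2, that term has exact order $\kappa/N$. The limits $m\to\infty$ and $n\to\infty$ do not commute at this order.

Edgeworth expansions for smooth criteria are justified by Bhattacharya and Ghosh (1978), and Horowitz (1998) treats smoothed median regression. The closest work on unsmoothed losses concerns linear models. De Angelis, Hall and Young (1993) give Edgeworth approximations in $L_1$ regression. Portnoy (2012) approximates the density of a regression quantile to order $n^{-1/2}(\log n)^{3/2}$. Franguridi, Gafarov and Wüthrich (2020) derive the second-order bias and find terms omitted by earlier heuristic calculations. The term found here vanishes in linear models and persists however carefully the regular sequence is handled. To our knowledge it is new.

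Our method compares two objects. The series counts stationary points of the objective with signs, through the Kac–Rice formula; for its use with M–estimators see Skovgaard (1990) and Jensen and Wood (1998). The estimator minimizes the convex envelope of the objective. The classical integration by parts for Hessian determinants expresses the difference through the gap between the objective and its envelope. We evaluate this gap using the basic solutions of Koenker and Bassett (1978).

Section 2 constructs the series, Section 3 gives the design assumptions, and Section 4 states the results. Appendix A lists the lemmas, Appendix B proves the main results, and Appendix C proves the lemmas.

Throughout, $\|\cdot\|$ is the Euclidean norm and $c,C$ are positive constants that may change. We write $A\lesssim B$ or $A=\tilde O(B)$ if $|A|\le C(\log n)^CB$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Probabilities are conditional on the regressors unless stated otherwise.

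## 2 Generalized functions and higher-order expansions

**Assumption 2.1.**

(a) *The loss $\rho$ is convex and not affine. Its subgradient $\psi$ is constant on $(-\infty,-c_0]$ and on $[c_0,\infty)$ for some $c_0>0$.*

(b) *The errors are i.i.d. and independent of the regressors, with $\mathbb E\psi(e_t)=0$. Their density $f$ is positive and infinitely differentiable, and all its derivatives are integrable.*

This covers the three leading losses, with suitably centred normal, Student or Cauchy errors. As in DGPT, put $a_1=\mathbb E\psi(e_t)^2$ and $a_2=-\int\psi f'$. Both are positive.

Let $\rho_m$ be the convolution of $\rho$ with a smooth density supported in $[-1/m,1/m]$, minus the linear function that restores $\mathbb E\rho_m'(e_t)=0$. It also satisfies Assumption 2.1.

As the parameters vary, the vector of regression values minus its true value traces a compact set $\mathcal M\subset\mathbb R^n$. Let $\widehat\mu$ be any measurable global minimizer of $\sum_t\rho(e_t-\mu_t)$ over $\mu\in\mathcal M$.

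Suppose that $\mathcal M$ is a smooth surface of fixed dimension $d$ near the origin. Let the columns of $Z=(Z_1,\dots,Z_n)^\top$ be an orthonormal basis of its tangent space. Write the surface as a graph $b\mapsto\mu(b)$ over that space, so that

$$
\mu(0)=0,\qquad \nabla\mu_t(0)=Z_t,\qquad Z^\top\mu(b)=b. \tag{2.1}
$$

In particular, derivatives of $\mu$ of order two or more are orthogonal to the columns of $Z$. The normalized estimator is $\widehat\beta=Z^\top\widehat\mu$. Locally, the usual parameter estimates are smooth functions of $\widehat\beta$.

Put $e_t(b)=e_t-\mu_t(b)$ and

$$
L(b)=\sum_t[\rho(e_t(b))-\rho(e_t)],\quad G(b)=\sum_t\psi(e_t(b))\nabla\mu_t(b),\quad K(b)=\sum_t\psi(e_t(b))\nabla^2\mu_t(b).
$$

For a smooth loss, the Kac–Rice integrand is

$$
F(\xi,b)=\mathbb E\big[e^{i\xi^\top G(b)}\det\nabla^2L(b)\big].
$$

To sort its terms by order, replicate the design $q$ times with independent errors, replace $\mu_t(b)$ by $\mu_t(b/\sqrt q)$, and call the new integrand $F_q$. Expand

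$$
F_q(\xi,b)\sim e^{-a_1\|\xi\|^2/2-ia_2\xi^\top b}\sum_{j\ge0}q^{-j/2}Q_j(\xi,b),\qquad q\to\infty. \tag{2.2}
$$

The terms of the Edgeworth series are

$$
p_j(b)=(2\pi)^{-d}\int e^{-a_1\|\xi\|^2/2-ia_2\xi^\top b}Q_j(\xi,b)\,d\xi. \tag{2.3}
$$

The first, $p_0$, is the $N(0,a_1a_2^{-2}I_d)$ density.

**Theorem 2.1.** *Let Assumption 2.1 hold. For a smooth loss, (2.2) holds with polynomials $Q_j$ whose coefficients depend on the loss only through polynomials in the numbers $\int\psi^kf^{(l)}$. The same formulas therefore define $p_j[\rho]$ for nonsmooth $\rho$, and $p_j[\rho_m]\to p_j[\rho]$ for every $j$.*

We call $\sum_jp_j[\rho]$ the *generalized function series*.

**Remark 2.1.** The integrals $\int\psi^kf^{(l)}$ are continuous under bounded almost everywhere convergence of $\psi$. Hence the Gaussian regular sequence of DGPT, recentred as above, gives the same series.

## 3 Assumptions on the regression surface

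Let $n^c\le N\le n$, $\ell=N^{-1/2}$ and $0<\kappa\le\ell$. Put $R=\log n$ and $\mathcal B=\{b:\|b\|\le R\}$.

**Assumption 3.1.** *The graph (2.1) is defined on $\mathcal B$, with $\mu(\mathcal B)\subset\mathcal M$. There are $w_t\in[0,1]$ such that $\sum_t\sqrt{w_t}\lesssim N$ and, for each $j\ge1$ and uniformly in $t$,*

$$
\sup_{\mathcal B}\|\nabla^j\mu_t\|\lesssim\ell\kappa^{j-1}w_t .
$$

Thus about $N$ observations are informative, and the curvature is at most about $\kappa$.

**Assumption 3.2.** *The set $\mathcal M$ has diameter at most $n^C$ and can be covered by $n^C$ balls of radius $1/n$. Every $\mu\in\mathcal M\setminus\mu(\mathcal B)$ satisfies $\|\mu\|\ge cR\max(1,\|\mu\|_\infty)$.*

This is an identification condition.

**Assumption 3.3.** *Let $\mathcal V_r\subset\mathbb R^n$ be spanned by the partial derivatives of $\mu$ at $0$ of orders $1,\dots,r$. For each $r$ and $C$, and all large $n$,*

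$$
\sum_t(1-\cos\nu_t)\ge R^2\qquad\text{whenever }\nu\in\mathcal V_r,\quad 1\le\|\nu\|_\infty\le n^C.
$$

This Cramér-type condition rules out an intercept. It ensures that the failure below is not a lattice effect. Each of our error bounds uses only finitely many of the conditions indexed by $j$, $r$ and $C$.

## 4 Asymptotic theory

### 4.1 General regression functions

A *test function* is a function $\chi$ on $\mathbb R^d$, possibly depending on $n$, whose derivatives of orders $0,\dots,d+3$ are bounded by a fixed polynomial. The error of the series truncated at order $r$ is

$$
\mathcal E_r(\chi)=\mathbb E\chi(\widehat\beta)-\sum_{j=0}^r\int\chi\,p_j .
$$

**Theorem 4.1.** *Under Assumptions 2.1 and 3.1–3.3, for every test function and every fixed $r$,*

$$
\mathcal E_r(\chi)=\tilde O(\ell^{r+1}+\kappa\ell^2).
$$

*If $\rho$ is strongly convex on some interval, then $\mathcal E_r(\chi)=\tilde O(\ell^{r+1})$.*

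The second statement covers Huber's loss and each fixed $\rho_m$.

To describe the missing term, consider sets $h\subset\{1,\dots,n\}$ of $d-1$ indices with linearly independent $Z_t$. Let $V_h$ be the $(d-1)$-dimensional volume spanned by these vectors, and let $\omega_h$ be a unit vector orthogonal to them. For $d=1$, take $h=\emptyset$ and $V_h=\omega_h=1$.

Put $\mathrm{II}(\omega)=(\omega^\top\nabla^2\mu_t(0)\omega)_{t\le n}$. Its norm is the intrinsic curvature of Bates and Watts (1980) in direction $\omega$. Define

$$
\Xi=\frac{\sqrt{\tau(1-\tau)}}{\sqrt{2\pi}\,f(0)^3}\sum_hV_h^2\,\frac{\|\mathrm{II}(\omega_h)\|}{\big(\sum_t|Z_t^\top\omega_h|\big)^2}\;\omega_h\omega_h^\top. \tag{4.1}
$$

**Theorem 4.2.** *Let $\rho$ be the quantile loss with $\tau\in(0,1)$, where $\tau=1/2$ gives LAD. Under Assumptions 2.1 and 3.1–3.3, for every test function and every fixed $r$,*

$$
\mathcal E_r(\chi)=-\frac12\int\operatorname{tr}(\Xi\,\nabla^2\chi)\,p_0+\tilde O(\ell^{r+1}+\kappa\ell^{2.1}).
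$$

Up to the stated remainder, the series overstates the covariance matrix of $\widehat\beta$ by $\Xi$.

**Remark 4.1.** The mechanism is simplest for $d=1$. Between consecutive corners, $L''=-K$, which is approximately a centred normal variable. About half the time, the pieces of $L$ are therefore concave. If such a piece contains a stationary point, the series counts both adjacent minima and subtracts the maximum between them. The estimator selects only the lower minimum. For fixed $m$ and large $n$ the smoothed objective is locally convex, so its expansion carries no trace of this selection.

### 4.2 Stationary, $H$-regular and $I$-regular regression functions

Consider the one-term case of (1.1),

$$
y_t=\gamma\,g(x_t^\top\theta)+e_t,\qquad x_t\in\mathbb R^d,\quad d\ge2,\quad\|\theta\|=1. \tag{4.2}
$$

The coefficient $\gamma$ ranges over a compact interval whose interior contains the true value $\gamma_0\ne0$. Let $\eta_t$ be i.i.d. $N(0,I_d)$, and let $\phi$ be the standard normal density.

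| Case | $x_t$ | $g(u)$ | $N$ | $\kappa$ | $\Delta_n=\kappa/N$ |
|---|---|---|---|---|---|
| (S) | $\eta_t$ | $\phi(u)$ | $n$ | $n^{-1/2}$ | $n^{-3/2}$ |
| (H) | $\eta_1+\dots+\eta_t$ | $u^k$, integer $k\ge2$ | $n$ | $n^{-(k+1)/2}$ | $n^{-(k+3)/2}$ |
| (I) | $\eta_1+\dots+\eta_t$ | $\phi(u)$ | $\sqrt n$ | $n^{-1/4}$ | $n^{-3/4}$ |

The links $u^2$ and $\phi$ are the nonlinear links simulated by DGPT. Below, $O_P$ refers to the law of the regressors. We write $A_n\asymp_P\Delta_n$ if $A_n>0$ with probability tending to one and both $A_n/\Delta_n$ and its reciprocal are $O_P(1)$.

**Corollary 4.1.** *Let $\rho$ be the quantile loss and let Assumption 2.1(b) hold. Fix any $r\ge3$ in cases (S) and (I), and any $r\ge k+3$ in case (H). Then $\mathcal E_r(\chi)=O_P(\Delta_n)$ for every test function, and*

$$
\sum_{j=0}^r\int\|b\|^2p_j(b)\,db-\mathbb E\|\widehat\beta\|^2\ \asymp_P\ \Delta_n .
$$

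*Moreover,*

$$
\max_{i\le d}\sup_x\Big|\mathbb P(\widehat\beta_i\le x)-\sum_{j=0}^r\int_{b_i\le x}p_j\Big|
$$

*is bounded below by a quantity $\asymp_P\Delta_n$.*

In case (I), for example, the corrections of orders $n^{-1/4}$ and $n^{-1/2}$ are right, and the next one is wrong.

## 5 Conclusion

The generalized function approach reaches well beyond first-order asymptotics, but for LAD and quantile losses in the curved models above it stops at order $\kappa/N$. Adding the covariance correction $-\Xi$ removes the leading error.

Our upper bounds concern smooth test functions. We have not treated intercepts, dependent errors, or models with two effective sample sizes, such as an integrable term estimated together with a stationary one.

## Appendix A. Lemmas

Assumptions 2.1 and 3.1–3.3 are in force in Lemmas A.1–A.4.

**Lemma A.1.** *W.o.p., $\widehat\mu\in\mu(\mathcal B)$ and, for all $b,b'\in\mathcal B$,*

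$$
\|G(0)\|\le a_2R/20,\qquad\|G(b)-G(b')+a_2(b-b')\|\lesssim\ell+(\ell\|b-b'\|)^{1/2}, \tag{A.1}
$$

$$
\|K(0)\|\lesssim\kappa,\qquad\|K(b)-K(0)\|\lesssim\kappa\ell^{1/2}. \tag{A.2}
$$

*The same holds for $\rho_m$, with bounds uniform in large $m$.*

Put $\lambda=\ell R^C$ with $C$ sufficiently large. Integrating (A.1) along a segment in $\mathcal B$ gives

$$
L(b+u)-L(b)+v^\top u\ge a_2\|u\|^2/4\qquad\text{if }\|u\|\ge\lambda\text{ and }\|v-G(b)\|\lesssim\ell. \tag{A.3}
$$

Next we need a kernel $\zeta$ on $\mathbb R^d$. Take $\prod_i(\pi v_i)^{-1}\sin(R^3v_i)e^{-R^2v_i^2/2}$ and multiply it by an even smooth cutoff that equals one for $\|v\|\le1/2$ and is supported in $\|v\|<1$. Before the cutoff, the Fourier transform at $\xi$ is the $N(\xi,R^2I_d)$ probability of $[-R^3,R^3]^d$. The cutoff changes each derivative negligibly in $L^1$. Therefore:

- $\zeta$ is even and $|\zeta|+\|\nabla\zeta\|\lesssim1$;
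- $\widehat\zeta-1$ is negligible on $\|\xi\|\le R^2$;
- $\int_{\|\xi\|>R^4}|\widehat\zeta|$ is negligible.

Let $\widehat\beta(v)$ minimize $L(b)+v^\top b$ over $\mathcal B$. It is unique for almost every $v$, because the minimum value is concave in $v$.

**Lemma A.2.** *For bounded Lipschitz $\chi$, the difference $\mathbb E\chi(\widehat\beta)-\mathbb E\int\zeta(v)\chi(\widehat\beta(v))\,dv$ is negligible.*

Write $b=(b_1,b_\perp)$. For $y\in\mathbb R^{d-1}$, define the profile

$$
\bar L_y(x)=\min\{L(b)+y^\top b_\perp:b\in\mathcal B,\ b_1=x\}.
$$

Let $W(x,y)$ be $\bar L_y(x)$ minus its convex envelope in $x$, and put

$$
\mathcal W(x)=\int\zeta\big(G_1(0)-a_2x,\,y\big)W(x,y)\,dy.
$$

For $d=1$, integrals over $y$ or $b_\perp$ are omitted and empty determinants equal one.

**Lemma A.3.** *Let $\rho$ be smooth and suppose that (A.1) and (A.2) hold. Then $0\le W\lesssim\kappa\ell^2$. If $\chi$ depends only on $b_1$ and $|\chi|,|\chi'|,|\chi''|\le1$, then*

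$$
\int\zeta(v)\chi(\widehat\beta(v))\,dv=\int_{\mathcal B}\chi\,\zeta(G)\det\nabla^2L\,db-\int_{|x|\le R/2}\chi''\mathcal W\,dx+\tilde O(\kappa\ell^{2.5}).
$$

*If $L$ is convex, the identity is exact without the last two terms.*

**Lemma A.4.** *For the quantile loss, uniformly in $|x|\le R/2$,*

$$
\mathbb E\mathcal W(x)=\tfrac12\,\Xi_{11}\int p_0(x,b_\perp)\,db_\perp+\tilde O(\kappa\ell^{2.1}).
$$

**Lemma A.5.** (a) *Let $X$ be uniform on a closed cube and let $\mathcal H$ be a finite-dimensional space of smooth functions on it. For some $c>0$ and all $H\in\mathcal H$,*

$$
\mathbb E[1-\cos H(X)]\ge c\min\{1,\operatorname{Var}H(X)\}.
$$

(b) *Consider at most $n^C$ sequences $(X_t)$ with values in $[0,C]$, adapted to a filtration $(\mathcal F_t)$. With probability tending to one, all of them satisfy*

$$
\sum_tX_t\ge c\sum_t\mathbb E(X_t\mid\mathcal F_{t-1})-C'\log n.
$$

## Appendix B. Proofs of the main results

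**Proof of Theorem 2.1.** Define

$$
\varphi_j(s,a)=\int\psi(u)^je^{is\psi(u)}f(u+a)\,du,\qquad\bar\varphi_j(s,a)=-\int\Big(\int_0^{\psi(u)}z^je^{isz}dz\Big)f'(u+a)\,du .
$$

These functions have bounded derivatives of every order. For smooth $\rho$, integration by parts shows that $\bar\varphi_j$ is the integral $\varphi_j$ with an extra factor $\psi'(u)$.

We have

$$
\nabla^2L=\sum_t\big[\psi'(e_t(b))\nabla\mu_t\nabla\mu_t^\top-\psi(e_t(b))\nabla^2\mu_t\big].
$$

Expand the determinant by multilinearity in its rows. A term that takes two rows from the same rank-one matrix $\nabla\mu_t\nabla\mu_t^\top$ vanishes. Each $\psi'(e_t(b))$ thus occurs at most to the first power.

By independence, $F$ is a polynomial in the $\varphi_j$ and $\bar\varphi_j$, evaluated at $(\xi^\top\nabla\mu_t(b),\mu_t(b))$. This formula defines $F$ for nonsmooth losses. For fixed $n$, $F[\rho_m]\to F[\rho]$ boundedly.

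Near the origin, factor out $e^\Psi$, where $\Psi=\sum_t\log\varphi_0(\xi^\top\nabla\mu_t,\mu_t)$. Convert sums over distinct indices into unrestricted sums by inclusion–exclusion. This gives $F=e^\Psi\sum_{j=1}^dC_j$, where $C_j$ is a fixed linear combination of products of $j$ unrestricted sums over $t$. Each product contains $d$ entries of the matrices $\nabla\mu_t\nabla\mu_t^\top$ or $\nabla^2\mu_t$, with at least one in each sum.

Replication multiplies each sum by $q$. With $\epsilon=q^{-1/2}$,

$$
F_q(\xi,b)=\exp\{\epsilon^{-2}\Psi(\epsilon\xi,\epsilon b)\}\sum_{j=1}^d\epsilon^{2(d-j)}C_j(\epsilon\xi,\epsilon b). \tag{B.1}
$$

Since $\mathbb E\psi(e_t)=0$, the Taylor series of $\Psi$ begins with $-a_1\|\xi\|^2/2-ia_2\xi^\top b$, and $C_d(0,0)=a_2^d$. Expanding (B.1) in $\epsilon$ gives (2.2).

The Taylor coefficients of $\varphi_j$ and $\bar\varphi_j$ are multiples of the integrals $\int\psi^kf^{(l)}$. These converge along $\rho_m$ by dominated convergence. ∎

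**Proof of Theorems 4.1 and 4.2.** By Lemma A.1 and the diameter bound on $\mathcal M$, we may cut $\chi$ off smoothly between $\mathcal B$ and $2\mathcal B$ at negligible cost. Then $\int(1+\|\xi\|)^2|\widehat\chi|\lesssim1$. The assumptions are invariant under rotation of $Z$. By Fourier inversion, it suffices to prove uniform bounds for functions of $b_1$ with $|\chi|,|\chi'|,|\chi''|\le1$.

For $\|\xi\|\le R^4$ and $b\in\mathcal B$, each matrix entry in $C_j$ is $\tilde O(\ell^2w_t)$, and $\sum_tw_t\lesssim\ell^{-2}$. Each derivative in $(\xi,b)$ gains a factor $\tilde O(\ell)$. Derivatives of order $l\ge2$ of $\Psi$ are therefore $\tilde O(\ell^{l-2})$, and derivatives of order $l\ge0$ of $C_j$ are $\tilde O(\ell^{2(d-j)+l})$.

Apply Taylor's theorem to (B.1) on $0\le\epsilon\le1$. The remainder after order $r$ is $\tilde O(\ell^{r+1})$. The determinant expansion also gives $|F|\lesssim1$ for all $\xi$. By the properties of $\widehat\zeta$,

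$$
(2\pi)^{-d}\int_{\mathcal B}\int\chi(b)\widehat\zeta(\xi)F(\xi,b)\,d\xi\,db=\sum_{j=0}^r\int\chi p_j+\tilde O(\ell^{r+1}). \tag{B.2}
$$

Now take expectations in Lemma A.3 for $\rho_m$. The exceptional event contributes negligibly, uniformly in $m$. Indeed, $\|G\|$ and $\|K\|$ are always at most $n^C$, so

$$
|\det\nabla^2L|\le\det(\nabla^2L+2n^CI).
$$

The right side integrates to the volume of the image of an injective gradient map, which is polynomial in $n$.

Let $m\to\infty$ with $n$ fixed. The objectives converge uniformly on $\mathcal B$. Hence $W$ converges uniformly, and $\widehat\beta(v)$ converges for almost every $v$. Also $G(0)$ converges almost surely. The expected determinant term converges to the left side of (B.2). With Lemma A.2, we obtain

$$
\mathcal E_r(\chi)=-\int_{|x|\le R/2}\chi''(x)\,\mathbb E\mathcal W(x)\,dx+\tilde O(\ell^{r+1}+\kappa\ell^{2.5}).
$$

The w.o.p. bound $W\lesssim\kappa\ell^2$ passes to the limit and gives the first part of Theorem 4.1. Lemma A.4 gives Theorem 4.2.

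Finally, suppose that $\rho$ is strongly convex on an interval. Then $\rho_m''\ge c$ on a neighbourhood of a fixed interval $I_0$ for all large $m$. Hoeffding's inequality gives $\sum_tI(e_t\in I_0)Z_tZ_t^\top\ge cI_d$ w.o.p. By (A.2), the smoothed objective is then convex on $\mathcal B$ w.o.p. The last assertion of Lemma A.3 removes both terms involving $\kappa$. ∎

**Proof of Corollary 4.1.** All bounds below hold with probability arbitrarily close to one over the regressors, for suitable constants and large $n$. Rotate so that $\theta_0=(1,0,\dots,0)^\top$, and write $x_t=(x_{1t},x_{2t})$ with $x_{2t}\in\mathbb R^{d-1}$.

*Empirical norms.* Let $\bar x_t$ be $x_t$ in (S), $x_t/\sqrt n$ in (H), and $(x_{1t},x_{2t}/\sqrt n)$ in (I). The measures $N^{-1}\sum_t\delta_{\bar x_t}$ have the following limits.

In (S) the limit is Gaussian. In (H) it is the occupation measure of a Brownian motion $(B_1,B_2)$.

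In (I) we use the local time limit theorem. For rapidly decreasing Lipschitz functions $H$, jointly and as processes in $s\in[0,1]$,

$$
n^{-1/2}\sum_{t\le ns}H(x_{1t})\Rightarrow L_1(s,0)\int H,
$$

where $L_1$ is the local time of $B_1$ (Borodin and Ibragimov, 1995; see also Park and Phillips, 1999). Since $(x_{2t})$ is independent of $(x_{1t})$, the limit measure is Lebesgue measure times the image of $dL_1(s,0)$ under $B_2$.

Almost surely, no nonzero polynomial vanishes on the support of any of these limits. For (H) and (I), this follows because Brownian values at distinct positive times have a joint density, and $dL_1$ has infinite support and is independent of $B_2$.

Put $\phi_t=1$ in (H) and $\phi_t=\phi(x_{1t})$ otherwise. For polynomials $P$ of bounded degree with coefficient norm $|P|$, compactness gives

$$
cN|P|^2\le\sum_t\phi_t^2P(\bar x_t)^2\le CN|P|^2. \tag{B.3}
$$

In (S) and (I), condition on the whole path $(x_{2t})$ and on the past of $x_{1t}$. The density of $x_{1t}$ on $[-1,1]$ is at least $\pi_t$, where $\pi_t=\phi(1)$ in (S) and $\pi_t=\phi(|x_{1,t-1}|+1)$ in (I). The same limits give

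$$
\sum_t\pi_t\min\{1,P(\bar x_{2t})^2\}\ge cN\min\{1,|P|^2\}. \tag{B.4}
$$

In (H), the analogue holds with $\pi_t=1$ and $P(\bar x_{t-1})$.

*Assumption 3.1.* In (S) and (I), write $\theta=(\sqrt{1-\|s\|^2},s)$, which loses nothing because $\phi$ is even. Use the coordinates $(\gamma-\gamma_0,\sigma s)/\ell$, with $\sigma=1$ in (S) and $\sigma=\sqrt n$ in (I). Take $w_t=e^{-x_{1t}^2/4}$.

In (H), absorb the normalization of $\theta$ into $\gamma$ and write the regression function as $\gamma(x_{1t}+s^\top x_{2t})^k$. Use the coordinates $(\gamma-\gamma_0,s)/\kappa$ and take $w_t=1$.

Direct differentiation gives the required bounds on a ball of radius $R^2$. By (B.3), the Gram matrix of first derivatives and its inverse are bounded. The change of coordinates to $b=Z^\top\mu$ has $j$th derivative $\tilde O(\kappa^{j-1})$, so it preserves these bounds. It also preserves the spaces $\mathcal V_r$.

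*Assumption 3.2.* The diameter and covering bounds hold because the parametrization is $n^C$-Lipschitz.

In (H), $\|\mu\|_\infty\le C\ell\|\mu\|$. By (B.3), $\kappa\|\mu\|$ is comparable to the coefficient norm of $\gamma(x^\top\theta)^k-\gamma_0x_1^k$. The coefficients of $x_1^k$ and $x_1^{k-1}x_2$ show that $\|\mu\|\le cR$ forces $\mu\in\mu(\mathcal B)$.

In (S) and (I), $\|\mu\|_\infty\le C$. For bounded $\gamma$, $a\in[0,1]$ and $z\in\mathbb R$,

$$
\int_{-1}^1[\gamma\phi(au+z)-\gamma_0\phi(u)]^2du\ge c\min\{1,(\gamma-\gamma_0)^2+z^2\}.
$$

Indeed, the left side vanishes only at $(\gamma,a,z)=(\gamma_0,1,0)$ and has a positive limit as $|z|\to\infty$. At that zero, the derivative directions $\phi,u\phi',\phi'$ are linearly independent. Apply Lemma A.5(b) on a fine net of polynomial size, and then (B.4). This gives

$$
\|\mu\|^2\ge cN\min\{1,(\gamma-\gamma_0)^2+\sigma^2\|s\|^2\}-C\log n,
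$$

which is at least $cR^2$ outside $\mu(\mathcal B)$.

*Assumption 3.3.* Each $\nu\in\mathcal V_r$ has the form $\nu_t=\phi_tP(\bar x_t)$ with $P$ of bounded degree. In the stated range, $1\lesssim|P|\le n^C$.

In (S) and (I), apply Lemma A.5(a) to polynomials in $x_1$ multiplied by $\phi(x_1)$. This space contains no nonzero constant. Lemma A.5(b) on a net, together with (B.4), gives

$$
\sum_t(1-\cos\nu_t)\ge cN\min(1,|P|^2)-C\log n\ge R^2.
$$

In (H), $P$ is homogeneous of degree $k$. Put $\alpha=1/(4k+4)$. If $|P|\ge n^\alpha$, apply Lemma A.5(a) to $u\mapsto P(\bar x_{t-1}+u/\sqrt n)$ on $[-1,1]^d$. Its variance is at least $c\|\nabla P(\bar x_{t-1})\|^2/n$. The same argument gives the lower bound $c\min(n,|P|^2)-C\log n\ge R^2$.

If $|P|<n^\alpha$, use only $t\le n_1=\lfloor n^{1-2\alpha}\rfloor$, where $|\nu_t|\le1$. By (B.3) at sample size $n_1$,

$$
\sum_{t\le n_1}\nu_t^2\ge cn_1(n_1/n)^k|P|^2\gtrsim\sqrt n,
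$$

which again suffices.

*Size of $\Xi$.* The empirical limits give $\sum_t\|Z_t\|\le C/\ell$ and $\sum_t\|Z_t\|^3\le C\ell$. By Cauchy–Schwarz, $\sum_t|Z_t^\top\omega|$ lies between $c/\ell$ and $C/\ell$ for every unit $\omega$. Also $\|\mathrm{II}(\omega)\|\le C\kappa$ by (B.3).

The Cauchy–Binet formula gives $\sum_hV_h^2\omega_h\omega_h^\top=I_d$. By the triangle inequality,

$$
c\ell^2\big\|(\operatorname{tr}\nabla^2\mu_t(0))_t\big\|\le\operatorname{tr}\Xi\le C\kappa\ell^2 .
$$

The vector on the left is the normal component of the second derivatives in our original coordinates, contracted with the inverse Gram matrix. Second derivatives involving $\gamma$ are tangent or zero. The remaining ones give $\ell\kappa\phi_tP(\bar x_t)$.

The part of $P$ quadratic in $\bar x_2$ is a fixed nonzero polynomial in $\bar x_1$ times $\bar x_2^\top A\bar x_2$, with $A\ge cI$. Tangent vectors are at most linear in $\bar x_2$. By (B.3), the normal component has norm at least $c\kappa$. Hence $\operatorname{tr}\Xi\asymp_P\Delta_n$.

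Theorem 4.2 gives the first two assertions, the second with $\chi=\|b\|^2$. For the last, choose $i$ with $\Xi_{ii}\ge\operatorname{tr}\Xi/d$ and take $\chi=e^{-b_i^2}$. Then $\int\chi''p_0\ne0$. Integration by parts bounds $|\mathcal E_r(\chi)|$ by twice the displayed supremum. ∎

## Appendix C. Proofs of the lemmas

**Proof of Lemma A.1.** Convexity and $a_2>0$ give $\mathbb E[\rho(e_t-a)-\rho(e_t)]\ge c\min(a^2,|a|)$. Outside $\mu(\mathcal B)$, the excess loss therefore has mean at least $cR\|\mu\|$. Its summands are bounded by $C|\mu_t|$. By Hoeffding's inequality, it exceeds one except with probability $e^{-cR^2}$. The covering in Assumption 3.2 gives the first claim.

Hoeffding's inequality also bounds $G(0)$ and $K(0)$. Since $\mathbb E\psi(e_t-a)=-a_2a+O(a^2)$,

$$
\mathbb EG(b)=-a_2b+\tilde O(\ell),\qquad\mathbb EK(b)=\tilde O(\kappa\ell).
$$

The second formula uses the orthogonality implied by (2.1).

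Monotonicity and boundedness of $\psi$ give $\mathbb E|\psi(e_t-a)-\psi(e_t-a')|^j\le C|a-a'|$ for $j=1,2$. Thus $G(b)-G(b')$ has variance $\tilde O(\ell\|b-b'\|)$ and summands $\tilde O(\ell)$. Likewise, $K(b)-K(0)$ has variance $\tilde O(\kappa^2\ell)$ and summands $\tilde O(\kappa\ell)$.

Bernstein's inequality proves the bounds on a net of mesh $n^{-2}$. At each net point it also gives

$$
\sum_t\big[\psi(e_t(b)+1/n)-\psi(e_t(b)-1/n)\big]\lesssim1.
$$

By monotonicity, the bounds extend to all of $\mathcal B$. The constants are uniform along $\rho_m$. ∎

**Proof of Lemma A.2.** Condition on $J=\{t:|e_t|>c_0+1\}$ and on the errors outside $J$. The variables $\psi(e_t)$, $t\in J$, are then i.i.d. with two values, differing by some $D>0$. Their contribution to $L$ is $-\sum_J\psi(e_t)\mu_t(b)$.

Fix $\eta=n^{-C}$ with $C$ arbitrary. Replace these $\mu_t$ by Taylor polynomials of sufficiently high degree $r$. The contribution becomes a polynomial in $b$, with coefficient vector $S$. Add independent Gaussian noise of standard deviation $\eta/n$ to each coefficient. The resulting objective $L^*$ satisfies $\sup_{\mathcal B}|L-L^*|\le\eta$ w.o.p.

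Let $\pi$ be the conditional density of the perturbed coefficients. Write the dual variable as $(\xi,\xi')$, where $\xi$ corresponds to the linear coefficients. Then

$$
|\widehat\pi(\xi,\xi')|\le\exp\Big\{-c\sum_{t\in J}(1-\cos D\nu_t)-\frac{\eta^2}{2n^2}\|(\xi,\xi')\|^2\Big\},
$$

where $\nu\in\mathcal V_r$ and $\|\nu\|\ge\|\xi\|$ by (2.1). Averaging over $J$ replaces the first sum by the sum over all $t$, with a smaller $c$.

For $\|\xi\|\ge R^2$ and polynomially bounded frequencies, that sum is at least $R^2$. This follows from $1-\cos u\ge u^2/4$ when $\|D\nu\|_\infty\le1$, and from Assumption 3.3 otherwise. The Gaussian factor controls larger frequencies. For $\|\xi\|\le R^2$, $1-\widehat\zeta$ is negligible.

Hence $\mathbb E\|\pi-\pi*\zeta\|_\infty$ is negligible, where convolution acts on the linear coefficients. Both functions have negligible mass outside a ball of polynomial radius, so the same holds in $L^1$. Consequently, for every measurable functional $\Phi$ bounded by a power of $n$,

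$$
\mathbb E\Phi(L^*)-\mathbb E\int\zeta(v)\Phi(L^*+v^\top b)\,dv\quad\text{is negligible.} \tag{C.1}
$$

It remains to undo the perturbation. Let $V(v)=\min_{\mathcal B}(L^*+v^\top b)$, which is concave and $R$-Lipschitz. Let $\mathcal D(v)$ be the diameter of the set of points whose value is within $2\eta$ of this minimum.

Each such point $b$ satisfies $V(v\pm s\iota_i)\le V(v)+2\eta\pm sb_i$, where $\iota_i$ is the $i$th unit vector. Therefore

$$
\mathcal D(v)\le s^{-1}\sum_i\big[2V(v)-V(v+s\iota_i)-V(v-s\iota_i)+4\eta\big].
$$

Each second difference integrates over $[-1,1]^d$ to $O(Rs^2)$. With $s=\sqrt\eta$, we get $\int|\zeta|\mathcal D\lesssim\sqrt\eta$. Then (C.1) gives $\mathbb E\mathcal D(0)\lesssim\sqrt\eta$.

W.o.p., minimizers of $L+v^\top b$ and $L^*+v^\top b$ are within $\mathcal D(v)$ of each other. Applying (C.1) to $\chi$ of a minimizer proves the lemma with error $\tilde O(\sqrt\eta)$. The exponent $C$ was arbitrary. ∎

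**Proof of Lemma A.3.**

*Step 1: the envelope.* Let $\tilde L$ be the convex envelope of $L$ on $\mathcal B$. Use $\nabla^2L\ge-K$ for $\|u\|\le\lambda$, and (A.3) otherwise. This shows that every tangent plane of $L$, lowered by $\tilde O(\kappa\ell^2)$, lies below $L$. Hence $0\le L-\tilde L\lesssim\kappa\ell^2$.

The profile of $\tilde L+y^\top b_\perp$ is the convex envelope of $\bar L_y$. It is a convex minorant, and conversely each affine minorant of $\bar L_y$ is an affine minorant of $L+y^\top b_\perp$. This proves the bound on $W$.

Let $M$ be a smooth convex mollification of $\tilde L$, within $\eta$ of it on $\|b\|\le3R/4$. We let $\eta\to0$ at the end. For $\|u\|=\ell$,

$$
\nabla M(b)^\top u\le M(b+u)-M(b)\le\nabla L(b)^\top u+\tilde O(\ell^2),
$$

so $\|\nabla M-\nabla L\|\lesssim\ell$ on $\|b\|\le2R/3$.

Put $U=L-M$ and $L_s=L-sU$ for $s\in[0,1]$, and work on this last ball. By (A.1), $\zeta(\nabla L_s)$ vanishes outside $\|b\|\le R/10$.

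*Step 2: integration by parts.* Let $\mathcal I(s)=\int\chi\,\zeta(\nabla L_s)\det\nabla^2L_s\,db$. The cofactor matrix of a Hessian is divergence free, so

$$
\partial_s\big[\zeta(\nabla L_s)\det\nabla^2L_s\big]=-\operatorname{div}\big[\zeta(\nabla L_s)\operatorname{cof}(\nabla^2L_s)\nabla U\big].
$$

Two integrations by parts give

$$
\mathcal I'(s)=-\int U\chi''\zeta(\nabla L_s)\det\nabla_\perp^2L_s\,db-\int U\chi'(\partial_1\zeta)(\nabla L_s)\det\nabla^2L_s\,db. \tag{C.2}
$$

*Step 3: counting stationary points.* Let $H$ be $L_s$ on the ball $\|b\|\le R/4$, or its restriction to a disc $\{b_1=x,\ \|b_\perp\|\le R/4\}$ with $|x|\le R/2$. Gradients and tilts are taken in the corresponding dimension. For bounded $\Phi$ vanishing where $\|\nabla H\|>1$, we claim that

$$
\int\Phi\det\nabla^2H=\int_{\|v\|\le1}\Phi\big(\arg\min(H+v^\top b)\big)\,dv+\tilde O(\kappa\|\Phi\|_\infty). \tag{C.3}
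$$

The field $\nabla H+v$ points outward on the boundary. For almost every $v$ its zeros are nondegenerate, their signs sum to one, and the minimizer has positive sign. The number of other zeros is thus twice the number of negative ones. By the area formula, the error is at most $2\|\Phi\|_\infty\int(\det\nabla^2H)^-$.

Choose $\kappa'\lesssim\kappa$ with $A=\nabla^2H+\kappa'I\ge0$. Expansion in eigenvalues gives $(\det\nabla^2H)^-\le\kappa'\det(A+I)$. The integral of $\det(A+I)$ is the volume of the image of an injective gradient map, which is $\tilde O(1)$. This proves (C.3). There is no error when $H$ is convex.

*Step 4: evaluation.* Apply (C.3) to the second integral in (C.2), and let $b_s(v)$ minimize $L_s+v^\top b$. By (A.1), $b_s(v)-b_0(v)=\tilde O(\ell)$. We may therefore freeze $\chi'$ at $b_0(v)$, at cost $\tilde O(\kappa\ell^3)$. The envelope theorem gives

$$
\int_0^1U(b_s(v))\,ds=\min(L+v^\top b)-\min(M+v^\top b).
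$$

This tends to zero with $\eta$, since $L$ and $\tilde L$ have the same tilted minima. Here and below, the minimizers stay away from the boundary of the smaller domain. Enlarging that domain to $\mathcal B$ therefore changes nothing, by (A.1) for $L$ and by convexity for $\tilde L$.

For the first integral in (C.2), apply (C.3) on each slice, with tilt $y$. At the slice minimizer,

$$
\zeta(\nabla L_s)=\zeta(G_1(0)-a_2x,\,y)+\tilde O(\ell^{1/2}).
$$

By the envelope theorem and Step 1, the integral of $U$ over $s$ now tends to $W(x,y)$.

Finally, $\mathcal I(0)$ is the determinant term in the lemma, and $\mathcal I(1)\to\int\zeta(v)\chi(\widehat\beta(v))\,dv$ as $\eta\to0$. Integrating (C.2) over $s$ proves the identity. If $L$ is convex, take $M=L$. ∎

**Proof of Lemma A.4.** Fix $x$, and put $f_0=f(0)=a_2$ and $\delta=\ell^{1/5}$. Letting $m\to\infty$ in Lemma A.3 shows that $W\lesssim\kappa\ell^2$ w.o.p. Events of negligible probability can be ignored, since there are polynomially many $h$ and all integrands are polynomially bounded.

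*Step 1: vertices in the slice.* Let $D_h=|\det(Z_{t,\perp})_{t\in h}|=V_h|\omega_{h,1}|$. By Cauchy–Binet, $\sum_hD_h^2=1$. Call $h$ *regular* if $D_h\ge\delta\ell^{d-1}$. The remaining $h$ have total weight

$$
\sum D_h^2\le\delta\ell^{d-1}\Big(\sum_t\|Z_t\|\Big)^{d-1}\lesssim\delta .
$$

For regular $h$, the matrix $(Z_{t,\perp})_{t\in h}$ has smallest singular value $\gtrsim\delta\ell$, while $\nabla\mu_t-Z_t=\tilde O(\ell^2)$. So $b_\perp\mapsto(\mu_t(x,b_\perp))_{t\in h}$ is injective on $\|b_\perp\|\le R/4$.

There is thus at most one point $b^h$ in this disc at which the residuals indexed by $h$ vanish. It is independent of the other errors, and has sub-probability density $f_0^{d-1}D_h(1+\tilde O(\ell/\delta))$. Distinct regular sets give distinct points almost surely.

Condition on $b^h=b$ and write $\dot\mu_t=\nabla\mu_t(b)$. Consider the tilts

$$
v=\sum_{t\notin h}\psi(e_t(b))\dot\mu_t+\sum_{t\in h}\alpha_t\dot\mu_t,\qquad\alpha_t\in[\tau-1+\delta,\ \tau-\delta].
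$$

Their components $v_\perp$ fill a parallelepiped $T_h$ of volume $D_h(1+\tilde O(\delta))$. Also $v=G(b)+\tilde O(\ell)$.

*Step 2: a local expansion.* Call $t$ *close* if $|e_t(b)|\le\lambda\sup_{\mathcal B}\|\nabla\mu_t\|$. The expected number of close indices is $\tilde O(1)$, so w.o.p. their number is $\tilde O(1)$. No other residual changes sign for $\|u\|\le\lambda$. On this ball, Taylor expansion gives

$$
L(b+u)-L(b)+v^\top u=P(u)-\tfrac12u^\top K(b)u+\tilde O(\kappa\ell\|u\|^2), \tag{C.4}
$$

where

$$
P(u)=\sum_{t\in h}\big[\rho(-\dot\mu_t^\top u)+\alpha_t\dot\mu_t^\top u\big]+\sum_{t\notin h}\big[\operatorname{sgn}(e_t(b))(\dot\mu_t^\top u-e_t(b))\big]^+ .
$$

The first sum is at least $\delta\sum_{t\in h}|\dot\mu_t^\top u|$. Hence $P(u)\gtrsim\delta^2\ell\|u\|$ when $u_1=0$, which dominates the other terms in (C.4). With (A.3), this shows that $b^h$ is the unique slice minimizer for every $y\in T_h$. In particular, the sets $T_h$ are disjoint.

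*Step 3: the gap.* Let $\omega$ be a unit vector orthogonal to $\dot\mu_t$ for $t\in h$. Then $|\omega_1|\gtrsim\delta$ and, after a choice of sign, $\omega=\omega_h+\tilde O(\ell/\delta)$.

Let $E=[-A\omega,B\omega]$ be the maximal segment through the origin in this direction on which $P=0$. Each endpoint is the zero of a linearized residual with index outside $h$. Call $h$ *good* if $A,B\le\lambda$ and both endpoint indices satisfy $|\dot\mu_t^\top\omega|\ge\delta\ell$.

For good $h$, write $u=s\omega+u^\circ$ with $u^\circ\perp\omega$. The terms in $h$ give $P\gtrsim\delta^2\ell\|u^\circ\|$. For $s>B$, the endpoint term gives $P\ge\delta\ell(s-B)-\tilde O(\ell\|u^\circ\|)$, and similarly for $s<-A$. Therefore

$$
P(u)\gtrsim\delta^3\ell\operatorname{dist}(u,E)=\ell^{1.6}\operatorname{dist}(u,E). \tag{C.5}
$$

Put $Q(u)=-\frac12u^\top K(b)u$. Let $\Gamma$ be the affine function of $u_1$ that agrees on $E$ with the chord of $Q$ if $\omega^\top K(b)\omega>0$, and let $\Gamma=0$ otherwise. Then $Q\ge\Gamma$ on $E$, and $\Gamma(0)=-\frac12(\omega^\top K(b)\omega)^+AB$.

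On $\|u\|\le\lambda$, the function $Q-\Gamma$ has Lipschitz constant $\tilde O(\kappa\ell/\delta)=\tilde O(\ell^{1.8})$. By (C.5), $P+Q\ge\Gamma$ there. Outside this ball, (A.3) shows that the left side of (C.4) exceeds $\Gamma$.

Thus $\Gamma$, lowered by $\tilde O(\kappa\ell^3)$, is an affine minorant of the shifted and tilted profile. This bounds $W$ from above. Evaluating (C.4) at the endpoints of $E$, and using $W\ge0$, gives the matching lower bound. For $y\in T_h$,

$$
W(x,y)=\tfrac12\big(\omega^\top K(b)\omega\big)^+AB+\tilde O(\kappa\ell^3). \tag{C.6}
$$

*Step 4: its distribution.* Put $\Lambda_h=f_0\sum_t|Z_t^\top\omega_h|$, so that $\ell^{-1}\lesssim\Lambda_h\lesssim\ell^{-1}$. By independence, for $0\le s,s'\le\lambda$,

$$
\mathbb P(A>s,\ B>s'\mid b^h=b)=e^{-\Lambda_h(s+s')}+\tilde O(\ell/\delta).
$$

The probability that an index with $|\dot\mu_t^\top\omega|<\delta\ell$ has a zero within distance $\lambda$ is

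$$
\lesssim\lambda\ell\sum_t\min(w_t,\delta)\le\lambda\ell\sqrt\delta\sum_t\sqrt{w_t}\lesssim\sqrt\delta.
$$

Hence $h$ is good with conditional probability $1-\tilde O(\sqrt\delta)$, and

$$
\mathbb E\big[AB\,I(h\text{ good})\mid b^h=b\big]=\Lambda_h^{-2}+\tilde O(\ell^2\sqrt\delta).
$$

The variable $AB\,I(h\text{ good})$ depends only on which errors are close and on their values. For $t\notin h$, generate $e_t$ from a closeness indicator, a draw conditioned to be close, and a draw conditioned not to be close. Resample the first two ingredients, and draw fresh errors for $t\in h$.

This gives an i.i.d. sample $(e_t^*)$ that is independent of the close data and, w.o.p., differs from $(e_t)$ at $\tilde O(1)$ indices. Let $G^*,K^*$ be its values of $G(0),K(0)$. By Lemma A.1, for $y\in T_h$,

$$
(G_1(0)-f_0x,\,y)=G^*-f_0b+\tilde O(\ell^{1/2}),\qquad\omega^\top K(b)\omega=\omega_h^\top K^*\omega_h+\tilde O(\kappa\ell^{1/2}). \tag{C.7}
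$$

The vector $(G^*,\omega_h^\top K^*\omega_h/\kappa)$ is a sum of independent centred vectors whose third absolute moments sum to $\tilde O(\ell)$. By (2.1), its covariance is $a_1\operatorname{diag}(I_d,\|\mathrm{II}(\omega_h)\|^2/\kappa^2)$.

Apply Lindeberg's replacement argument, after truncating at a power of $R$ and smoothing at scale $\ell^{1/3}$. Convolution with $\zeta$ changes a fixed Gaussian density negligibly. We obtain

$$
\mathbb E\big[\zeta(G^*-f_0b)(\omega_h^\top K^*\omega_h)^+\big]=\frac{\sqrt{a_1}\,\|\mathrm{II}(\omega_h)\|}{\sqrt{2\pi}}\,\frac{p_0(b)}{f_0^d}+\tilde O(\kappa\ell^{1/3}).
$$

*Step 5: summation.* Multiply by the density of $b^h$ and the volume of $T_h$, and use (C.6). The good sets $T_h$ contribute to $\mathbb E\mathcal W(x)$ the amount

$$
\sum_hD_h^2\,\frac{\sqrt{a_1}\,\|\mathrm{II}(\omega_h)\|}{2\sqrt{2\pi}\,f_0\Lambda_h^2}\int p_0(x,b_\perp)\,db_\perp+\tilde O(\kappa\ell^2\sqrt\delta).
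$$

The irregular sets have been restored at cost $\tilde O(\kappa\ell^2\delta)$. Since $a_1=\tau(1-\tau)$, the sum over $h$ equals $\Xi_{11}/2$.

It remains to bound the contribution of the other $y$. The sets $T_h$ are disjoint. By (C.7), the good ones cover an expected volume of the unit ball that is at least

$$
f_0^{d-1}\int_{\|b_\perp\|\le R/4}\mathbb P\big(\|G_\perp^*-f_0b_\perp\|\le1-\ell^{1/3}\big)\,db_\perp-\tilde O(\sqrt\delta).
$$

This is the full volume less $\tilde O(\sqrt\delta)$. On the uncovered part, $|\zeta|W\lesssim\kappa\ell^2$. Since $\sqrt\delta=\ell^{0.1}$, the lemma follows. ∎

**Proof of Lemma A.5.** (a) It suffices to bound $1-|\mathbb Ee^{iH(X)}|$, so we may centre $H$. For small variance, use Taylor expansion and the equivalence of norms in finite dimension.

If the bound failed elsewhere, there would be functions $s_jH_j$ with $|\mathbb Ee^{is_jH_j(X)}|\to1$, where $H_j\to H$, $\operatorname{Var}H(X)=1$ and $s_j\to s\in(0,\infty]$.

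For finite $s$, this forces the continuous function $H$ to be constant, a contradiction. For $s=\infty$, take a subcube on which one partial derivative of $H$ stays away from zero. Integration by parts shows that this subcube contributes $o(1)$ to the expectation, again a contradiction.

(b) Choose $c$ with $e^{-u}\le1-cu$ on $[0,C]$. Then

$$
\exp\Big\{c\sum_{t\le j}\mathbb E(X_t\mid\mathcal F_{t-1})-\sum_{t\le j}X_t\Big\}
$$

is a supermartingale in $j$. Markov's inequality and a union bound finish the proof. ∎
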